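# On the Many-User Capacity Region of Peak-Limited Fading OFDM Systems With Separable Cross Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Shannon capacity of OFDM systems in which $K$ point-to-point links share $N$ subcarriers. We assume i.i.d. circularly symmetric fading with at most Gaussian moments, known only at the receivers; separable cross gains and comparable noise powers; and peak signal-to-noise and interference-to-noise ratios of order $1/K$ per link and subcarrier. Under these assumptions, we determine the whole capacity region up to a total error of $O(NK^{-1/96})$, and show that superposition coding is asymptotically optimal. For symmetric users whose cross gains do not exceed the direct gains, the limiting sum capacity is the value of a concave power allocation problem. If such a system is flat, with gain ratio $\alpha$ and total signal-to-noise ratio $S$, treating interference as noise is asymptotically optimal if and only if $\alpha(1+\alpha S)\le1$. The converse rests on a replica formula that we prove for arbitrary peak-limited codebooks of bounded total rate, uniformly in the block length.**

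***Index Terms*—OFDM, interference channel, capacity region, sum-rate function, concavity, replica formula.**

## I. Introduction

When many independent links occupy the same band, their powers are usually chosen to maximize a sum-rate function in which interference is counted as noise. This problem is NP-hard, and under strong interference it is solved by Frequency Division Multiple Access (FDMA) [2]. At the other end, Chi, Kim, Ha and Lee [1] and Yamamoto [3] give conditions on the cross gains under which the function is concave. The work in [1] is motivated by growing numbers of devices, and closes by asking whether sharing subcarriers is optimal under weak interference. Behind this lies a larger question: what can a crowded system deliver with *any* coding scheme, and when does power allocation alone deliver it?

For two users, the Han–Kobayashi scheme [4] is within one bit of capacity [5], and constant gaps are also known under fading [6]. Treating Interference as Noise (TIN) attains the sum capacity in the noisy-interference regime [7]–[9], which is extended to parallel channels in [10] by means of concavity. For $K$ symmetric users, however, the condition in [7] requires a cross-to-direct gain ratio of at most $1/(4(K-1))$. The results in [11] and [12] cover stronger interference, but only to within $\log_2(3K)$ bits per user or in degrees of freedom. The optimality result in [13] is restricted to random code ensembles. The sum capacity of large networks is found in [14] when the transmitters know all channel phases.

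In contrast to [14], we consider transmitters that know only the mean gains. For separable cross gains and peak-limited signals, we determine the limiting capacity region as $K$ grows, with no restriction on the ratio of cross gains to direct gains. To our knowledge, neither this region nor the corresponding sum capacity was known, even for symmetric users with a fixed gain ratio in $(0,1)$.

## II. System Model and Problem Description

In OFDM symbol $t$, the receiver of user $k$ observes on subcarrier $n$

$$Y_k^n[t]=\sum_{l=1}^K\sqrt{g_{lk}^n}\,H_{lk}^n[t]X_l^n[t]+\sqrt{\sigma_k}\,Z_k^n[t].$$

Throughout, the letter $Z$ denotes independent $\mathcal{CN}(0,1)$ noise. Every codeword of user $k$ spans $T$ symbols and obeys a mask $|X_k^n[t]|^2\le M_k^n$ and a budget $T^{-1}\sum_{n,t}|X_k^n[t]|^2\le P_k$. We fix $A\ge1$ and assume the following.

i) The coefficients $H_{lk}^n[t]$ are i.i.d. and circularly symmetric, with $E|H|^2=1$ and $E|H|^{2r}\le r!$ for all integers $r\ge2$. Receiver $k$ knows its incoming coefficients, and the transmitters know none.

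ii) The cross gains are separable: $g_{lk}^n=c_l^n$ for $l\ne k$. We write $g_k^n=g_{kk}^n$, and assume $A\ge\sigma_1\ge\dots\ge\sigma_K\ge1$.

iii) $\max(g_k^n,c_k^n)M_k^n\le A/K$ for all $k$ and $n$.

Condition i) includes Rayleigh fading, as well as fixed gains with random phases. After rescaling the outputs, ii) covers every system whose cross gain-to-noise ratios factor as $c_l^n/\sigma_k$. Condition iii) holds, for example, when gains and budgets are bounded, $N$ is proportional to $K$, and the masks are a constant multiple of $P_k/N$.

The problem studied in [1], with masks added, is

$$\max\ \sum_{k,n}\log\Big(1+\frac{g_k^np_k^n}{\sigma_k+\sum_{l\ne k}c_l^np_l^n}\Big)\quad\text{subject to}\quad 0\le p_k^n\le M_k^n,\ \ \sum_np_k^n\le P_k.\tag{1}$$

Our goal is the capacity region $\mathcal C$, the closure of the set of rate vectors achievable with independent messages and vanishing average error probability. Rates are in nats per OFDM symbol. Thus $T\to\infty$ for each fixed $K$. The letter $C$ denotes constants depending only on $A$, and $\mathsf H$ denotes entropy.

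## III. Capacity With Many Users

### A. The Case of Symmetric Users

Let $\sigma_k=1$, $g_k^n=g^n$, $c_k^n=\alpha_ng^n$ with $0<\alpha_n\le1$, $M_k^n=M^n$ and $P_k=P$. Define

$$F_\alpha(S)=\begin{cases}\dfrac{S}{1+\alpha S},&\alpha(1+\alpha S)\le1,\\[2mm] \log\big(\alpha(1+\alpha S)\big)+\dfrac{1-\alpha}{\alpha},&\text{otherwise.}\end{cases}$$

This function is concave, since its derivative is $\max\{(1+\alpha S)^{-2},\alpha(1+\alpha S)^{-1}\}$.

*Theorem 1:* Under i)–iii), the sum capacity of the symmetric system is within $CNK^{-1/96}$ of

$$\max\ \sum_nF_{\alpha_n}(Kg^np^n)\quad\text{subject to}\quad0\le p^n\le M^n,\ \ \sum_np^n\le P.\tag{2}$$

*Proof:* See Appendix A. ■

By iii), subcarrier $n$ contributes $S^n/(1+\alpha_nS^n)+O(1/K)$ to (1), where $S^n=g^n\sum_kp_k^n$. Consider a flat system in which $\alpha$ and $S=Kg\min(M,P/N)$ are fixed. Per subcarrier, the value of (1) tends to $S/(1+\alpha S)$ and the sum capacity tends to $F_\alpha(S)$. Hence (1) asymptotically attains the sum capacity if and only if

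$$\alpha^2S+\alpha\le1.\tag{3}$$

When $x=\alpha^2S+\alpha>1$, it loses $\log x+1/x-1$ nats per subcarrier, although its limiting objective is still concave. For comparison, the quasi-concavity condition for two symmetric users quoted in [1] reads $\alpha^2S+2\alpha<1$.

### B. The Case of General Users

In the general scheme, each transmitter superimposes $K+1$ layers, and receiver $k$ decodes the first $k$ layers of every interferer. Let $r_{l,i}$ be the total rate of the first $i$ layers of user $l$, and let $p_{l,i}^n$ be the power in its remaining layers. The powers may depend on a finite time-sharing variable $Q$. We require

$$M_l^n\ge p_{l,0}^n\ge\dots\ge p_{l,K}^n\ge0,\qquad E\sum_np_{l,0}^n\le P_l,\qquad0=r_{l,0}\le\dots\le r_{l,K}.$$

Put $w_k^n=\sigma_k+\sum_lc_l^np_{l,k}^n$. Let $\mathcal R$ be the set of vectors $R\ge0$ such that, for some such choice and every $k$,

$$\sum_l(r_{l,k}-r_{l,i_l})\le E\sum_n\log\Big(1+\frac{\sum_lc_l^n(p_{l,i_l}^n-p_{l,k}^n)}{w_k^n}\Big)\quad\text{for all }0\le i_1,\dots,i_K\le k,\tag{4}$$

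$$R_k\le r_{k,i}+E\sum_n\frac{g_k^np_{k,i}^n}{w_k^n}\quad\text{for all }0\le i\le K.\tag{5}$$

*Theorem 2:* Under i)–iii), $(1+6A/K)^{-1}\mathcal R\subseteq\mathcal C$. Conversely, for every $R\in\mathcal C$ there is $R'\in\mathcal R$ with

$$\sum_k|R_k-R'_k|\le CNK^{-1/96}.$$

The parameters of $R'$ can be chosen so that $p_{l,k}^n=p_{l,k'}^n$ and $r_{l,k}=r_{l,k'}$ whenever $\sigma_k=\sigma_{k'}$.

*Proof:* See Appendix B. ■

The error is summed over all users, so the theorem also gives the limit of every weighted sum capacity per subcarrier with bounded weights. When the noise powers are equal, one common and one private layer suffice, as in [4].

### C. A Formula for Arbitrary Codebooks

For a finite-valued random vector $X_l\in\mathbb C^m$ and $\gamma\in[0,\infty)^m$, let

$$J_l(\gamma)=I\big(X_l;(\sqrt{\gamma_j}X_{lj}+Z_j)_{j\le m}\big).$$

We use two known facts. The derivative $\partial_jJ_l(\gamma)$ is the minimum mean-square error (MMSE) of $X_{lj}$ in this channel [15], and is therefore nonincreasing in every coordinate of $\gamma$. Moreover, $J_l$ is jointly concave [16]. Let $\varphi(\eta)=\eta-1-\log\eta$.

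*Theorem 3:* Let $X_1,\dots,X_K\in\mathbb C^m$ be independent and finite-valued, with $|X_{lj}|^2\le A/K$ and $\sum_l\mathsf H(X_l)\le Am$. Let $Y_j=\sum_lH_{lj}X_{lj}+Z_j$, with independent fading as in i). Then, for every $m$,

$$\Big|I(X;Y\mid H)-\min_{\eta\in(0,\infty)^m}\Big\{\sum_lJ_l(\eta)+\sum_j\varphi(\eta_j)\Big\}\Big|\le CmK^{-1/32}.\tag{6}$$

*Proof:* See Appendix C. ■

When each user repeats a single symbol, (6) is the replica formula for random spreading, predicted in [17], [18] and proved under various hypotheses in [19], [20]. Those results let $m$ grow in proportion to $K$. A capacity converse needs arbitrary codes with $m\to\infty$ first, and this uniformity is the new content of Theorem 3.

The proof is an interpolation in the spirit of [21]. The idea of obtaining concentration from optimality comes from the contact-point arguments of [22]. We also use pinning [23], Maurey's sampling argument, the selection-bias bound of [24], the greedy ordering behind the Lovász extension [25], and Lindeberg replacement as in [26]. Our use of reverse hypercontractivity in the converse follows [27].

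## IV. Numerical Results

Table I evaluates the limiting formulas for a flat symmetric system with $|H|=1$ and $\alpha=0.2$, for which (3) reads $S\le20$. The entries are not simulations. FDMA is allowed to ignore the masks.

TABLE I. Limiting sum rate in nats per subcarrier

| $S$ | TIN, $S/(1+\alpha S)$ | FDMA, $\log(1+S)$ | Capacity with masks, $F_\alpha(S)$ |
|---|---|---|---|
| 5 | 2.50 | 1.79 | 2.50 |
| 20 | 4.00 | 3.04 | 4.00 |
| 100 | 4.76 | 4.62 | 5.44 |
| 1000 | 4.98 | 6.91 | 7.69 |

For $\alpha<1/2$, the difference $F_\alpha(S)-\log(1+S)$ first increases and then decreases to $2\log\alpha+1/\alpha-1$. This limit is positive for $\alpha\le1/4$, so in that range sharing beats FDMA at every power in the many-user limit. For $\alpha=1/2$ the difference is negative, so the masks cannot simply be dropped from Theorem 1.

## V. Conclusion and Future Work

Under i)–iii), we determined the many-user capacity region and, for flat symmetric systems, the exact range in which sum-rate power allocation attains the sum capacity. The error exponent is not optimized, and the bound is not informative for moderate $K$. We do not treat nonseparable cross gains or systems without masks. It would be interesting to decide whether (2) remains valid without masks when the $\alpha_n$ are small.

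## Appendix A: Proof of Theorem 1

By Theorem 2, it suffices to show that (2) is the largest sum rate among points of $\mathcal R$ whose parameters $p_{l,k}^n,r_{l,k}$ do not depend on $k\ge1$. Put $S^n=g^n\sum_lp_{l,0}^n$ and $D^n=g^n\sum_lp_{l,1}^n$. Sum (5) with $i=1$ over $k$, and use (4) with all $i_l=0$:

$$\sum_kR_k\le E\sum_n\Big[\log\frac{1+\alpha_nS^n}{1+\alpha_nD^n}+\frac{D^n}{1+\alpha_nD^n}\Big].$$

Over $0\le D^n\le S^n$, the bracket is largest at $D^n=\min\{S^n,(1-\alpha_n)/\alpha_n^2\}$, where it equals $F_{\alpha_n}(S^n)$. Jensen's inequality gives the bound (2).

Conversely, take a maximizer of (2) and these values of $D^n$. Give all users the same powers, and set $r_{l,k}=K^{-1}\sum_n\log\frac{1+\alpha_nS^n}{1+\alpha_nD^n}$ for $k\ge1$. Then (4) holds by concavity of the logarithm. Define $R_k$ by equality in (5) for $i\ge1$. The case $i=0$ follows from $\log(1+x)\le x$ and $\alpha_n\le1$. The sum rate equals (2). ■

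## Appendix B: Proof of Theorem 2

### 1) Achievability

Fix parameters in the definition of $\mathcal R$, and set $p_{l,K+1}^n=0$ and $\kappa=(1+6A/K)^{-1}$. For each user, subcarrier and value of $Q$, take independent uniform signs $B_1,\dots,B_{K+1}$ and define

$$u_0=0,\qquad u_i=u_{i-1}+\sqrt{p_{i-1}-p_i}\,\omega_iB_i,\qquad X=u_{K+1}.$$

Here $\omega_i$ is a unit complex number, determined by the earlier signs and perpendicular to $u_{i-1}$ in the plane. Then $|X|^2=p_0$, so the mask is met, and $E|X-u_i|^2=p_i$.

Suppose receiver $k$ knows and subtracts some initial layers of each user, leaving a signal $Y'$ of power $w$. Let $B$ be the next sign of user $l$, with direction $\omega$ and received power $a\le A/K$. The statistic $\Gamma=\operatorname{Re}(\overline{H_{lk}\omega}\,Y')$ satisfies $E[B\Gamma]=\sqrt a$ and $E\Gamma^2\le2A/K+w/2$. Using the test posterior $e^{\theta B\Gamma}/(2\cosh\theta\Gamma)$ and $\log\cosh x\le x^2/2$, the conditional mutual information of this layer is at least

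$$\max_\theta\Big\{\theta\sqrt a-\frac{\theta^2}2E\Gamma^2\Big\}\ge\frac{a}{w+4A/K}.\tag{7}$$

Receiver $k$ first decodes layers $1,\dots,k$ of the other users, treating its own signal as noise. Suppose that $i_l$ layers of each user $l\ne k$ are given, put $i_k=k$, and expand the mutual information of the layers still to be decoded by the chain rule. At each step, let $w'$ be $w_k^n$ plus the received power of those layers that remain after the step. Then $w\le w'+2A/K$, so (7) is at least $\kappa a/w'\ge\kappa\log(1+a/w')$. These terms telescope to $\kappa$ times the right side of (4).

The receiver then decodes its own layers. Now $w\le w_k^n+A/K$, so the layers after the $i$th carry information at least $\kappa E\sum_ng_k^np_{k,i}^n/w_k^n$.

Give the first $i\le K$ layers of user $l$ the total rate $\kappa\min(r_{l,i},R_l)$, and give all its layers the total rate $\kappa R_l$. By (4) and (5), in both stages the rate of the undecoded layers is at most their conditional mutual information, whichever initial layers are given. These are the packing-lemma conditions for superposition coding with coded time sharing [28]. An arbitrarily small back-off gives strict inequalities for the nonzero rates and meets the budgets. Hence $\kappa R\in\mathcal C$.

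### 2) Tools for the converse

We use the Donsker–Varadhan inequality $E_{\mathbb P}f\le D(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^f$. We also use the following case of Borell's reverse hypercontractivity [29]. Let $\xi,\xi'$ be i.i.d. centered Gaussian vectors, let $\mathcal E$ be a measurable set, and let $0<\delta<1$. Then

$$E\Big[\Pr\big(\sqrt{1-\delta}\,\xi+\sqrt\delta\,\xi'\in\mathcal E\mid\xi\big)^{-\theta}\Big]\le\frac1{\Pr(\xi\in\mathcal E)},\qquad\theta=\frac\delta{2-\delta}.\tag{8}$$

*Lemma 1:* Let $a_l\ge0$, $b=\sum_la_l\le1/8$, $0\le\bar b\le1/8$ and $\sigma\ge1/2$. Let $\nu$ be the law of $\sum_l\sqrt{a_l}H_l+\sqrt{\sigma-\bar b}\,Z$, with $H_l$ as in i). Then

$$D\big(\nu\,\|\,\mathcal{CN}(0,\sigma)\big)\le C\Big[(b-\bar b)^2+\Big(\sum_la_l^2\Big)^2\Big].$$

*Proof:* Let $\mu(y)=\sum_rE|H|^{2r}y^r/(r!)^2$. For $t\in\mathbb C$ and $u=|t|^2$,

$$\int e^{2\operatorname{Re}\bar tz-\sigma u}\,d\nu(z)=e^{-\bar bu}\prod_l\mu(a_lu)=:\sum_rd_ru^r.$$

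By i), $0\le e^y-\mu(y)\le y^2e^y/2$ coefficient by coefficient. Replacing the factors $\mu(a_lu)$ by $e^{a_lu}$ one at a time gives, for $r\ge1$,

$$r!\,|d_r|\le|b-\bar b|^r+\tbinom r2\,4^{2-r}\sum_la_l^2.$$

Hence $\beta_r=r!\,d_r/(-\sigma)^r$ has $\beta_0=1$, and $\sum_{r\ge1}\beta_r^2$ obeys the claimed bound. The Laguerre functions $L_r(|z|^2/\sigma)$ are orthonormal under $\mathcal{CN}(0,\sigma)$, and the angular average of $e^{2\operatorname{Re}\bar tz-\sigma u}$ is $\sum_rL_r(|z|^2/\sigma)(-\sigma u)^r/r!$. By uniqueness of Laplace transforms, $\sum_r\beta_rL_r$ is the density of $\nu$ relative to $\mathcal{CN}(0,\sigma)$. Thus $D\le\chi^2=\sum_{r\ge1}\beta_r^2$. ■

### 3) Converse

Put $\delta=K^{-1/96}$. The single-user bound gives $R_k\le NA/K$, so by enlarging $C$ we may assume $\delta\le1/(8A)$. It suffices to treat achievable $R$. Take codes with error probability tending to zero and log-sizes $\rho_k=TR_k+o(T)\le2Am/K$, where $m=NT$. Index the pairs $(n,t)$ by $j\le m$, and regard $g_k,c_l$ as vectors in $\mathbb R^m$. Products of such vectors are coordinatewise, and $o(m)$ refers to $T\to\infty$.

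Let $s_k$ be the largest integer power of $1-\delta$ not exceeding $(1-2\delta)\sigma_k$. Then $s_k\ge(1-3\delta)\sigma_k$, and the $s_k$ take at most $C/\delta$ values. Partition the users into at most $C/\delta^2$ groups, each with a common $s_k$ and at most $\delta^2K$ members.

*Step 1: one receiver can nearly decode a whole group.* Let $\mathcal S$ be a subset of a group with common value $s$. For $k\in\mathcal S$, let $X'_k$ encode a fresh message $W_k$ with the code of user $k$. With independent fading $H,H'$, define

$$Y_j^{\mathcal S}=\sum_{l=1}^K\sqrt{c_{lj}}H_{lj}X_{lj}+\sum_{k\in\mathcal S}\sqrt{g_{kj}}H'_{kj}X'_{kj}+\sqrt s\,Z_j.$$

We claim that

$$I(X'_{\mathcal S};Y^{\mathcal S}\mid H,H')\ge\sum_{k\in\mathcal S}\rho_k-Cm\delta^3-o(m).\tag{9}$$

Fix $k\in\mathcal S$. Discard the fading coefficients of $X_k$ and of $X'_l$ for $l\in\mathcal S\setminus\{k\}$, and regard these terms as noise. Given the messages, their total power $b_j$ is at most $A\delta^2\le\delta$. Over the messages, $\operatorname{Var}b_j\le A^2\delta^2/K$. Add independent Gaussian noise of variance $(1-\delta)\sigma_k-s-Eb_j\ge0$, and call the result $\tilde Y$.

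Let $\Omega$ consist of all messages and the retained fading. Given $\Omega$, the total noise in $\tilde Y$ is independent across $j$. By Lemma 1, its divergence $D_\Omega$ from i.i.d. $\mathcal{CN}(0,(1-\delta)\sigma_k)$ noise satisfies $ED_\Omega\le Cm\delta^2/K$.

Let $q(\cdot)$ be the output distribution of the original decoder $k$ when it is given the retained fading and $\tilde Y$ plus fresh $\mathcal{CN}(0,\delta\sigma_k)$ noise. If the noise in $\tilde Y$ were exactly the Gaussian above, this decoder would see its original channel. Let $P_\Omega$ be its conditional success probability in that case, so that $EP_\Omega\to1$. By (8) and Donsker–Varadhan,

$$E[-\log q(W_k)\mid\Omega]\le\frac2\delta\Big(D_\Omega+\log\frac1{P_\Omega}\Big).$$

Use this bound when $P_\Omega\ge1/2$, and take $(q+e^{-\rho_k})/2$ as a test posterior. We obtain

$$\mathsf H(W_k\mid Y^{\mathcal S},H,H')\le\log2+\frac2\delta(ED_\Omega+\log2)+\rho_k\Pr(P_\Omega<\tfrac12)\le\frac{Cm\delta}K+o(m).$$

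Summing over $k\in\mathcal S$ proves (9).

*Step 2: single-user bounds.* Let

$$\Phi_s(\eta)=\sum_lJ_l(c_l\eta)+\sum_j\varphi(s\eta_j).$$

Fix one minimizer for each $s$, and let $\eta_k\in(0,\infty)^m$ be the one for $s_k$. The left side of (9) equals

$$I(X,X'_{\mathcal S};Y^{\mathcal S}\mid H,H')-I(X;Y^\emptyset\mid H).$$

After division of the outputs by $\sqrt s$, Theorem 3 applies to both terms with $4A$ in place of $A$. Evaluate the first minimum at the minimizer of the second. Since $K^{-1/32}=\delta^3$,

$$\sum_{k\in\mathcal S}\big(\rho_k-J_k(g_k\eta_k)\big)\le Cm\delta^3+o(m).$$

In each group, choose $\mathcal S$ to be the users whose summand is positive. Adding over the groups gives

$$\sum_k\big(\rho_k-J_k(g_k\eta_k)\big)^+\le Cm\delta+o(m).\tag{10}$$

*Step 3: tangent planes give the layers.* Each $J_l$ is submodular, because its partial derivatives are nonincreasing. If $s>s'$ have minimizers $\eta,\eta'$, then, as in [30],

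$$\Phi_s(\eta\wedge\eta')+\Phi_{s'}(\eta\vee\eta')\le\Phi_s(\eta)+\Phi_{s'}(\eta')-(s-s')\sum_j(\eta_j-\eta'_j)^+.$$

Minimality forces $\eta\le\eta'$. Thus $\eta_1\le\dots\le\eta_K$ coordinatewise. Define $p_{l,0}=(E|X_{lj}|^2)_j$, $r_{l,0}=0$, and, for $k\ge1$,

$$p_{l,k}=\nabla J_l(c_l\eta_k),\qquad r_{l,k}=J_l(c_l\eta_k)-p_{l,k}\cdot(c_l\eta_k).$$

The vectors $p_{l,i}$ are nonincreasing in $i$, and $p_{l,0}$ meets the mask and the budget. By concavity,

$$J_l(\gamma)\le r_{l,i}+p_{l,i}\cdot\gamma\qquad\text{for all }\gamma\text{ and }0\le i\le K.\tag{11}$$

Taking $\gamma=0$ gives $r_{l,1}\ge0$. Taking $\gamma=c_l\eta_k$ and $i=k+1$ gives $r_{l,k+1}\ge r_{l,k}$.

Stationarity of $\eta_k$ reads $1/\eta_{kj}=\tilde w_{kj}$, where $\tilde w_{kj}=s_k+\sum_lc_{lj}p_{l,k,j}$. Since $\min_{\eta>0}\{\eta V+\varphi(s\eta)\}=\log(1+V/s)$, inequality (11) gives

$$\sum_lr_{l,k}+\sum_j\log\frac{\tilde w_{kj}}{s_k}=\min\Phi_{s_k}\le\sum_lr_{l,i_l}+\sum_j\log\frac{s_k+\sum_lc_{lj}p_{l,i_l,j}}{s_k}.$$

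Let $Q$ be uniform on the time indices and divide by $T$. The last display is then (4), with $\tilde w$ in place of $w$. Likewise, (11) at $\gamma=g_k\eta_k$ is (5) for the rate $J_k(g_k\eta_k)/T$.

Since $\tilde w\ge(1-3\delta)w$ and the logarithm is concave, multiplying all rates by $1-3\delta$ gives (4) and (5) with $w$ itself. Therefore $R'_k=\min\{R_k,(1-3\delta)J_k(g_k\eta_k)/T\}$ defines a point of $\mathcal R$. By (10), $\sum_k|R_k-R'_k|\le CN\delta$ for large $T$. Equal noise powers give equal $\eta_k$, and hence equal parameters. ■

## Appendix C: Proof of Theorem 3

Write $x_j=(X_{1j},\dots,X_{Kj})^T$, so that $\|x_j\|^2\le A$. Brackets $\langle\cdot\rangle$ denote an average over a sample $x'$ from the posterior, and $\Delta_j=x_j-x'_j$. Given the observations, $x$ and $x'$ are i.i.d. In particular, the residual $z$, obtained by subtracting from $Y$ the noiseless output for $x'$, has the law of $Z$.

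### 1) Reduction to Gaussian fading

For fixed fading vectors $h_j$, the mutual information is

$$-E\log\sum_{x'}P(x')\exp\Big(\sum_j|Z_j|^2-|z_j|^2\Big),\qquad z_j=h_j^T\Delta_j+Z_j.$$

Differentiate along any unit direction in one entry $h_{lj}$. The first two derivatives of the exponent are bounded by $2|\Delta_{lj}||z_j|$ and $2|\Delta_{lj}|^2$, and the third vanishes. The third derivative of the mutual information is therefore bounded by $CK^{-3/2}E\langle1+|z_j|^3\rangle\le CK^{-3/2}$, uniformly in $h$.

The law in i) matches $\mathcal{CN}(0,1)$ up to second moments. Replacing the $mK$ entries one at a time thus changes $I(X;Y\mid H)$ by at most $CmK^{-1/2}$. We may assume $h_j\sim\mathcal{CN}(0,I_K)$.

### 2) Interpolation

For $\tau\in[0,1]$ and $v\in[0,A]$, put

$$\lambda(v)=\frac{1-\tau}{(1+v)(1+\tau v)},\qquad\beta(v)=\log\frac{1+v}{1+\tau v}-v\lambda(v).$$

Differentiation in $v$ gives

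$$\beta'=-v\lambda',\qquad\frac{1-\tau}{(1+A)^3}\le-\lambda'\le2,\qquad|(\sqrt\lambda)'|\le\sqrt{1-\tau}.\tag{12}$$

For $v\in[0,A]^m$, let $\mathcal O$ consist of the observations

$$h_j,\qquad Y_j=\sqrt\tau\,h_j^Tx_j+Z_j,\qquad U_j=\sqrt{\lambda(v_j)}\,x_j+Z'_j\qquad(j\le m),$$

where $Z'_j\sim\mathcal{CN}(0,I_K)$. A *strategy* is a finite-valued variable $\Theta$, jointly distributed with $X$, together with a map $\Theta\mapsto v\in[0,A]^m$. The Gaussian vector $\xi=(h,Z,Z')$ is independent of $(X,\Theta)$. The cost of a strategy is

$$\mathcal J(\tau)=I(X;\Theta,\mathcal O)+E\sum_j\beta(v_j),$$

and $\Psi(\tau)$ denotes the least cost.

The least cost is attained. Indeed, $\mathcal J-\mathsf H(X)$ is the mean of a continuous function of $(P_{X|\Theta},v)$. This pair lies in a compact set and is constrained only by $EP_{X|\Theta}=P_X$, so Carathéodory's theorem applies. Also $\Psi(1)=I(X;Y\mid H)$, since $\lambda=\beta=0$ at $\tau=1$.

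Let $e_j=x_j-\langle x'_j\rangle$. For a fixed strategy, the I-MMSE identity [15] gives

$$\frac{d\mathcal J}{d\tau}=\sum_jE\Big[|h_j^Te_j|^2-\frac{v_j}{1+\tau v_j}-\frac{\|e_j\|^2-v_j}{(1+\tau v_j)^2}\Big].\tag{13}$$

This is bounded by $Cm$, so $\Psi$ is Lipschitz. At every $\tau\in(0,1)$ where $\Psi$ is differentiable, $\Psi'(\tau)$ equals (13) for an optimal strategy.

### 3) Optimal strategies match the posterior variance

*Lemma 2:* Fix $\tau\in(0,1)$ and an optimal strategy. Let $G$ be either $\Theta$ or $(\Theta,\ell,X_\ell)$, where $\ell$ is an independent uniform user index. Let $V_j$ be the trace of the covariance of $x_j$ given $(G,\mathcal O)$. Then

$$\sum_jE(V_j-v_j)^2\le\frac{CmK^{-1/4}}{1-\tau}.$$

*Proof:* We build a competing strategy by moving $v$ toward a low-entropy estimate of $V$. In this proof, posteriors and the errors $e_j$ refer to $(G,\mathcal O)$.

*a) The estimate.* Let $L=\lceil\sqrt K\rceil$. Draw independent uniform indices $\ell_1,\dots,\ell_L$ and conditionally independent posterior samples $X^{(a)},\tilde X^{(a)}$, $a\le L$. Given $(G,\mathcal O)$, the numbers $\frac K2|X^{(a)}_{\ell_aj}-\tilde X^{(a)}_{\ell_aj}|^2$ are i.i.d. in $[0,2A]$ with mean $V_j$. Their average, clipped to $[0,A]$, is an estimate $\hat V_j$ with $E|\hat V_j-V_j|\le CK^{-1/4}$.

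Adjoin the indices to $G$, which changes no posterior, and let $\Sigma=(X^{(a)}_{\ell_a},\tilde X^{(a)}_{\ell_a})_{a\le L}$. Each sample has the marginal law of $X$, so

$$\mathsf H(\Sigma\mid G)\le2LAm/K\le CmK^{-1/2}.\tag{14}$$

Put $\hat v=v+\epsilon(\hat V-v)$ with $\epsilon=\frac14(1+A)^{-4}$. This is a function of $(G,\Sigma)$.

*b) The gain.* For $u\in[0,A]^m$ and $z_j=\sqrt\tau h_j^T\Delta_j+Z_j$, define

$$\iota(u)=-\log\sum_{x'}P(x'\mid G)\exp\sum_j\Big(|Z_j|^2-|z_j|^2-\lambda(u_j)\|\Delta_j\|^2-2\sqrt{\lambda(u_j)}\operatorname{Re}Z_j'^*\Delta_j\Big).$$

Then $E\iota(v)=I(X;\mathcal O\mid G)$. Write $\lambda_j=\lambda(v_j)$ and $\hat\lambda_j=\lambda(\hat v_j)$. By Jensen's inequality,

$$\iota(\hat v)-\iota(v)\le\sum_j\Big[(\hat\lambda_j-\lambda_j)\langle\|\Delta_j\|^2\rangle+2\big(\hat\lambda_j^{1/2}-\lambda_j^{1/2}\big)\operatorname{Re}Z_j'^*e_j\Big].$$

Given $(G,\mathcal O,\Sigma)$, the input still has the posterior law. Under this conditioning, $\langle\|\Delta_j\|^2\rangle$ has mean $2V_j$. Since $Z'_j=U_j-\lambda_j^{1/2}x_j$, the term $\operatorname{Re}Z_j'^*e_j$ has mean $-\lambda_j^{1/2}V_j$. Consequently

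$$E\Big[\iota(\hat v)-\iota(v)+\sum_j\big(\beta(\hat v_j)-\beta(v_j)\big)\Big]\le\sum_jEf_j(\hat v_j),\tag{15}$$

where

$$f_j(u)=\int_{v_j}^u\lambda'(y)(V_j-y)\,dy+V_j\big(\lambda(u)^{1/2}-\lambda_j^{1/2}\big)^2.$$

By (12), $f_j$ is $C$-Lipschitz on $[0,A]$, and

$$f_j\big(v_j+\epsilon(V_j-v_j)\big)\le-(1-\tau)\Big[\frac{\epsilon}{2(1+A)^3}-A\epsilon^2\Big](V_j-v_j)^2.$$

The bracket is a positive constant $c_0$. Hence

$$\sum_jEf_j(\hat v_j)\le-c_0(1-\tau)\sum_jE(V_j-v_j)^2+CmK^{-1/4}.\tag{16}$$

*c) Removing the dependence on the noise.* Let $\bar\iota(u)$ be the mean of $\iota(u)$ over $\xi$, with $X,G,u$ fixed. Let $\mathbb Q$ be the law in which $\Sigma$ is redrawn from $P_{\Sigma|G}$, conditionally independently of $(X,\xi)$. The divergence of the true law from $\mathbb Q$ is at most $\mathsf H(\Sigma\mid G)$.

Under $\mathbb Q$, the weights in $\iota(\hat v)$ form a true posterior, so the corresponding residual $z$ has the law of $Z$. Direct differentiation gives

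$$\|\nabla_\xi\iota(\hat v)\|^2\le C\big(m+\|Z\|^2+\langle\|z\|^2\rangle\big),$$

with the bracket taken under those weights. The Maurey–Pisier inequality [31] states that $Ee^{\theta(Ef-f)}\le Ee^{2\theta^2\|\nabla f\|^2}$ for a smooth function $f$ of a standard Gaussian vector. Apply it given $(X,G,\Sigma)$, and then use the Cauchy–Schwarz and Jensen inequalities. For $0<\theta\le\theta_0(A)$,

$$E_{\mathbb Q}e^{\theta(\bar\iota(\hat v)-\iota(\hat v))}\le e^{C\theta^2m}Ee^{C\theta^2\|Z\|^2}\le e^{C\theta^2m}.$$

Donsker–Varadhan with $\theta=\theta_0K^{-1/4}$ and (14) now give, under the true law,

$$E\bar\iota(\hat v)\le E\iota(\hat v)+CmK^{-1/4}.\tag{17}$$

*d) Comparison.* Use $(G,\Sigma)$ and $\hat v$ as a strategy, with fresh noise. Replacing the true output law by another law can only increase the mean information density. The cost of this strategy is therefore at most

$$I(X;G)+\mathsf H(\Sigma\mid G)+E\bar\iota(\hat v)+E\sum_j\beta(\hat v_j),$$

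and it is at least $\Psi(\tau)$. On the other hand, since $\mathsf H(X_\ell\mid\ell)\le Am/K$,

$$I(X;G)+E\iota(v)+E\sum_j\beta(v_j)\le\Psi(\tau)+Am/K.$$

Combining these two bounds with (14)–(17) proves the lemma. ■

### 4) The derivative is small

Fix an optimal strategy, and take posteriors given $(\Theta,\mathcal O)$. Let $\Lambda_j$ be the covariance matrix of $x_j$, and let $V_j=\operatorname{tr}\Lambda_j$. Write $\bar E$ for expectation averaged over $j$, and put $\zeta=K^{-1/32}(1-\tau)^{-1/2}$.

By linear estimation, revealing $X_l$ lowers the expected posterior variance of $X_{kj}$ by at least $(K/A)|(\Lambda_j)_{kl}|^2$. Revealing a uniformly chosen user therefore lowers $EV_j$ by at least $E\|\Lambda_j\|_F^2/A$. The two cases of Lemma 2 give

$$\bar E\|\Lambda_j\|_F^2\le CK^{-1/8}(1-\tau)^{-1/2}.$$

With $\hat x_j=\langle x'_j\rangle$, we have $\|e_j\|^2=\|x_j\|^2-\|\hat x_j\|^2-2\operatorname{Re}\hat x_j^*e_j$. Independence of the users gives $\operatorname{Var}\|x_j\|^2\le A^2/K$. Hence

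$$\bar E(\|e_j\|^2-V_j)^2\le2A^2/K+8A\,\bar E\|\Lambda_j\|_F\le C\zeta^2.$$

Let $e'_j=x'_j-\hat x_j$ and $q_j=\|e'_j\|^2-e_j^*e'_j$. Since $E\langle|e_j^*e'_j|^2\rangle=E\|\Lambda_j\|_F^2$, the last two bounds and Lemma 2 yield

$$\bar E(\|e_j\|^2-v_j)^2+\bar E\langle|q_j-v_j|^2\rangle\le C\zeta^2.\tag{18}$$

Now condition on $\Theta$, omit $j$, and let $y=E|h^Te|^2$. The posterior mean of $Z$ is $\langle z\rangle=Z+\sqrt\tau h^Te$. By orthogonality,

$$E\langle\bar Zz\rangle=1-\tau y,\qquad E[\bar Zh^Te]=-\sqrt\tau\,y.$$

With $X,Z,Z'$ fixed, differentiating the posterior weights gives $\sum_l\partial e_l/\partial\bar h_l=-\sqrt\tau\langle zq\rangle$. Gaussian integration by parts in the second identity thus gives $y=E\langle\bar Zzq\rangle$. Together with the first identity,

$$(1+\tau v)y-v=E\langle\bar Zz(q-v)\rangle.$$

Since $E\langle|Zz|^2\rangle\le2$, the Cauchy–Schwarz inequality and (18) bound (13) in absolute value by $Cm\zeta$. Integrating over $\tau$,

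$$|\Psi(1)-\Psi(0)|\le CmK^{-1/32}.\tag{19}$$

### 5) The endpoint $\tau=0$

Let $\Phi^*$ be the minimum in (6). At $\tau=0$, put $\eta_j=1/(1+v_j)$. Then $\lambda(v_j)=\eta_j$ and $\beta(v_j)=\varphi(\eta_j)$. By stationarity, a minimizer in (6) lies in $[1/(1+A),1]^m$. A constant strategy therefore gives $\Psi(0)\le\Phi^*$. It remains to show that dependence on $\Theta$ gains little.

Take any strategy and an integer $L$. Round each $\eta_j$ up to a multiple of $1/L$, which raises the cost by at most $Am/L$. Introduce $mL$ *pieces* $x_j/\sqrt L+Z'_{ji}$, for $j\le m$ and $i\le L$. The data are equivalent to $\mathcal D$, which consists of $\Theta$ and the pieces with $i\le L\eta_j$.

Order the pieces so that their probabilities $\pi_r$ of belonging to $\mathcal D$ are nonincreasing. Let $\mathcal F_r$ be the first $r$ pieces, and let $j(r)$ be the coordinate of piece $r$. Put

$$a_r=I(X;\text{piece }r\mid\mathcal F_{r-1}),\qquad b_r=\|x_{j(r)}-E[x_{j(r)}\mid\mathcal F_{r-1}]\|^2.$$

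By I-MMSE, $La_r$ lies between the MMSEs of $x_{j(r)}$ given $\mathcal F_r$ and given $\mathcal F_{r-1}$. Thus $Eb_r/L-a_r\ge0$, and telescoping for each $j$ gives $\sum_r(Eb_r/L-a_r)\le Am/L$.

Moreover, $b_r$ is a sum of $K$ independent terms in $[0,4A/K]$, so its standard deviation is at most $4A/\sqrt K$. A piece outside $\mathcal D$ has fresh noise, and a piece inside $\mathcal D$ adds no information. Hence

$$I(X;\text{piece }r\mid\mathcal F_{r-1},\mathcal D)\le\frac1LE\big[b_r\mathbf 1\{\text{piece }r\notin\mathcal D\}\big]\le\frac1L\Big((1-\pi_r)Eb_r+\frac{4A}{\sqrt K}\Big).$$

By the chain rule,

$$I(X;\mathcal D)\ge I(X;\mathcal F_{mL})-I(X;\mathcal F_{mL}\mid\mathcal D)\ge\sum_r\pi_ra_r-\frac{Am}L-\frac{4Am}{\sqrt K}.$$

For $u\in(0,1)$, let $L\eta_j(u)$ be the number of pieces of coordinate $j$ with $\pi_r>u$. The pieces with $\pi_r>u$ form an initial segment of the order, so

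$$\sum_r\pi_ra_r=\int_0^1\sum_lJ_l(\eta(u))\,du.$$

For uniform $u$, $\eta_j(u)$ has the same law as the rounded $\eta_j$, so the expected penalties agree. The original cost is therefore at least $\Phi^*-2Am/L-4Am/\sqrt K$. Letting $L\to\infty$ gives $|\Psi(0)-\Phi^*|\le4Am/\sqrt K$. Together with (19), this proves (6). ■
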